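# A SHORT PROOF OF THE SPECTRAL GAP THEOREM FOR MULTISCALE PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Little, Maggioni and Rosasco showed that the intrinsic dimension $k$ of a noisy point cloud in $\mathbb R^D$ is, for large $D$, the position of the largest eigenvalue gap of a local covariance matrix. We give a short proof, with the same range of scales and the same local sample size of order $k\log k$. The geometric hypotheses are theirs: isotropic tangential covariance, a curvature bound, and smooth volume growth. The noise has independent subgaussian coordinates and total variance $\sigma_0^2$. The proof combines one deterministic inequality with textbook concentration bounds. It treats all scales in a compact admissible interval simultaneously, with a threshold on $D$ that does not involve the sample size.

***Keywords*—** Intrinsic dimension, local PCA, spectral gap, high-dimensional noise

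## 1. INTRODUCTION

We consider data that lie near a $k$-dimensional set in $\mathbb R^D$ and are observed through noise in all $D$ coordinates. A classical way to find $k$, due to Fukunaga and Olsen [3], is to run principal component analysis (PCA) on the points in a small ball. Theorem 2.1 of Little, Maggioni and Rosasco [8] gives an explicit range of radii for which the largest gap in the resulting spectrum is the $k$-th. The noise vectors may be longer than the radius of the underlying clean neighborhood. The main difficulty is that the noise also moves the center of the ball and decides which points belong to it.

No proof is printed in [8]. The closest earlier work is the full treatment in Little's thesis [7] and the journal article [9]. These obtain quantitative perturbation bounds for local covariances, with separate analyses of the noisy center, of the points that noise carries into or out of the ball, and of the tangential, normal and noise blocks of the matrix. They give more information than the location of the gap, and we do not reprove those bounds. Other analyses concern different settings. Kaslovsky and Meyer [5] study tangent spaces under Gaussian noise around a clean center. Arias-Castro, Lerman and Zhang [1], and Lim, Oberhauser and Nanda [6], treat bounded noise that is small compared with the radius.

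Our proof works with the square root of the *unnormalized* variance in each direction. This quantity obeys a triangle inequality, so no cross-covariances appear. It also increases when points are added, by a controlled amount. We can therefore pass from the noisy ball to a clean ball through their common indices. On those indices the noise is a submatrix of the noise on the clean ball, whose entries are independent. The remaining indices need only be counted, and a first moment suffices. Thus we never recenter a ball or study the law of the noise conditioned on selection.

Several ingredients are borrowed. The tangential–normal splitting, the corrected radius $\sqrt{r^2-2\sigma_0^2}$, and the idea of counting points that cross the boundary come from [7, 8, 9]. The constant shift of squared distances by high-dimensional noise appears in [4, 2]. Lemma 3.1(b) is an elementary relative of the total variation comparison in [1]. The $k\log k$ sampling bound goes back to Rudelson [10], and we use it in Tropp's form [11], with the standard device of appending a constant coordinate.

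## 2. SETTING AND MAIN RESULT

**Definitions.** For vectors $y_i\in\mathbb R^D$ and a finite index set $I$, let $y_I$ be the matrix with rows $y_i$, $i\in I$, and let $\|y_I\|$ be its operator norm. With $\bar y$ the mean of the rows, put
$$\mathrm{cov}(y_I)=\frac1{|I|}\sum_{i\in I}(y_i-\bar y)\otimes(y_i-\bar y).$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and its gaps are $\Delta_j=\lambda_j-\lambda_{j+1}$. Balls are open, $\omega_k$ is the volume of the unit ball of $\mathbb R^k$, and $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$. We write $L=\log(2k)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Set-up.** We observe $\tilde x_i=x_i+N_i$ for $i=1,\dots,n$. The $x_i$ are i.i.d. copies of $X$, whose law $\mu_X$ has support $\mathcal M$. The $N_i$ are i.i.d. copies of $N$, independent of the $x_i$. The center is a data point with a fixed index, say $\tilde z=\tilde x_1$, and all probabilities are conditional on $x_1=z$.

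A radius $r$ for the noisy data corresponds to the *scale* $\rho>0$ given by
$$\rho^2=r^2-2\,\mathbb E\|N\|^2 .$$
The noisy and the clean neighborhoods are indexed by
$$I=\{i\ge1:\|\tilde x_i-\tilde z\|<r\},\qquad J=\{i\ge2:\|x_i-z\|<\rho\}.$$
Thus $\tilde x_I$ is the set denoted $\widetilde{X_{n,\tilde z,r}}$ in [8].

### 2.1. Assumptions on the Geometry

We use the assumptions of [8] at the point $z$, with $\lambda_{\min}=\lambda_{\max}=\lambda$ as in their theorem, and $1\le k<D$. Let $X_{z,\rho}$ be $X$ conditioned to lie in $B_z(\rho)$. For each $\rho\in(R_{\min},R_{\max})$ there is an affine $k$-plane, with orthogonal projection $x\mapsto x^{\parallel}$ and residual $x^\perp=x-x^\parallel$, such that
$$\mathrm{cov}(X^\parallel_{z,\rho})=\frac{\lambda^2\rho^2}{k}\,\Pi,\qquad \big\|\,\|X^\perp_{z,\rho}\|\,\big\|_{\psi_2}^2\le\frac{\kappa^2\rho^4}{k},$$
$$p(\rho):=\mu_X(B_z(\rho))=v_z(\rho)\,\omega_k\rho^k .$$
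Here $\Pi$ is the linear part of the projection, and $v_z$ is smooth with values in $[v_{\min},v_{\max}]\subset(0,\infty)$. Taking traces gives $\lambda^2\rho^2\le\mathbb E\|X_{z,\rho}-z\|^2\le\rho^2$, so $\lambda\le1$.

To say how large $D$ must be, we record the smoothness in the number
$$A(\rho)=\sup_{t>0}\ \frac{\mu_X\{x:\ |\,\|x-z\|-\rho\,|\le t\rho\}}{t\,e^{kt}\,p(\rho)}. \tag{1}$$
It is bounded on any compact interval near which $p$ is smooth and positive: use the mean value theorem for small $t$, and $\mu_X\le1$ for the other $t$. In particular, it is bounded on compact subintervals of $(R_{\min},R_{\max})$.

### 2.2. Assumptions on the Noise

We take $N=\sigma\eta$ with $\sigma=\sigma_0/\sqrt D$. The coordinates of $\eta$ are independent and centered, and satisfy $\mathbb P(|\eta_j|>t)\le2e^{-t^2/2}$. This covers both the tail condition of [8] and its Gaussian example.

We normalize $\mathbb E\|\eta\|^2=D$, so that $\rho^2=r^2-2\sigma_0^2$. This normalization is implicit in the shift $2\sigma_0^2$ used in [8]. Without it, the theorem and proof below hold unchanged with $\rho$ as defined in the set-up.

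### 2.3. Main result

Call a scale $\rho\in(R_{\min},R_{\max})$ *admissible* if
$$\frac{\sigma_0^2}{L}\ \vee\ \left(\frac{c_1kL}{\lambda^2n\,v_{\min}\omega_k}\right)^{2/k}\le\ \rho^2\ \le\ \frac{\lambda^2}{c_2\kappa^2}. \tag{2}$$

**Theorem 2.1.** *Under the assumptions of Sections 2.1 and 2.2, let $c_1,c_2$ exceed a suitable absolute constant. Let $\mathcal R$ be an interval of admissible scales, possibly a single point, and put $A=1\vee\sup_{\rho\in\mathcal R}A(\rho)$. With probability at least*
$$1-(2k)^{-cc_1}-CA\,\frac{v_{\max}}{v_{\min}}\,\frac{k^2L^2}{\lambda^2\sqrt D}, \tag{3}$$
*$\Delta_k$ is strictly the largest gap of $\mathrm{cov}(\tilde x_I)$, simultaneously for all $\rho\in\mathcal R$. If $\sigma_0=0$, the last term of (3) is omitted.*

*When $R_{\min}$ and $R_{\max}$ are not the active constraints, admissible scales exist provided that*
$$n>\frac{c_1kL}{\lambda^2v_{\min}\omega_k}\left(\frac{\sqrt{c_2}\,\kappa}{\lambda}\right)^k\quad\text{and}\quad\sigma_0<\frac{\lambda\sqrt L}{\sqrt{c_2}\,\kappa}. \tag{4}$$

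**Relation to the statement in [8].** For $k\ge2$ we have $\log k\le L\le2\log k$. So, after doubling $c_1$, the inequalities in [8] imply (2). For $k=1$ their formula degenerates. We do not need their restriction on $\sigma/r$.

Their bound $\rho\le R_{\max}-2\sigma_0$ implies $\rho<R_{\max}$ unless $\sigma_0=0$. In that case the endpoint is covered too, because an open ball contains the same samples as a slightly smaller one.

If a fixed $\mu_X$ is embedded in spaces of growing dimension, then $A$ does not depend on $D$. For $\sigma_0>0$ it is also finite on the *entire* range in [8]. Indeed, [8] assumes smooth volume growth also at the center $z'=z+\sigma_0e$, where $e$ is a unit normal to a hyperplane containing $\mathcal M$. Hence $p(\rho)=\mu_X\big(B_{z'}(\sqrt{\rho^2+\sigma_0^2})\big)$ is smooth and positive near the closure of that range. If instead $\mu_X$ varies with $D$, the geometric constants, including the smoothness constant $A$, are understood to be uniform in $D$. In both cases the last term of (3) tends to $0$, uniformly in $n$.

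## 3. PROOF OF THE MAIN RESULT

We use three standard inequalities.

(i) **Matrix Chernoff** [11, Theorem 1.1]. Let $w_i\in\mathbb R^\ell$ be independent, with $\|w_i\|^2\le R$ and $\sum_i\mathbb E\,w_i\otimes w_i=m\,\mathrm{Id}$. For $0<\varepsilon<1$,
$$\mathbb P\Big(\big\|\textstyle\sum_iw_i\otimes w_i-m\,\mathrm{Id}\big\|>\varepsilon m\Big)\le2\ell\,e^{-\varepsilon^2m/(3R)}.$$

(ii) **Hoeffding and Bernstein** [12, Theorems 2.6.3 and 2.8.1, Lemma 2.7.6]. Let $W\in\mathbb R^D$ have independent centered coordinates of $\psi_2$-norm at most $K$. For $v\in\mathbb R^D$ and $t>0$,
$$\mathbb P(|\langle v,W\rangle|\ge t)\le2\exp\Big(-\frac{ct^2}{K^2\|v\|^2}\Big),$$
$$\mathbb P\big(\big|\|W\|^2-\mathbb E\|W\|^2\big|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{DK^4},\frac t{K^2}\Big\}\Big).$$

(iii) **Norm of a random matrix** [12, Theorem 4.4.5]. An $\ell\times D$ matrix with independent centered entries of $\psi_2$-norm at most $K$ has norm at most $CK(\sqrt\ell+\sqrt D+t)$ with probability at least $1-2e^{-t^2}$.

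### 3.1. A deterministic comparison

For a unit vector $u$, define
$$q_{y,I}(u)=\min_{b\in\mathbb R}\Big(\sum_{i\in I}(\langle y_i,u\rangle-b)^2\Big)^{1/2}.$$
It vanishes for empty $I$. Otherwise $q_{y,I}(u)^2=|I|\,\langle \mathrm{cov}(y_I)u,u\rangle$.

**Lemma 3.1.** *For all families $y,y'$ and finite index sets $I\subset I'$:*

(a) $|q_{y,I}-q_{y',I}|\le\|y_I-y'_I\|$.

(b) *If the $y_i$, $i\in I'$, lie in a ball of radius $R$, then $0\le q_{y,I'}-q_{y,I}\le2R\sqrt{|I'\setminus I|}$.*

*Proof.* The number $q_{y,I}(u)$ is the distance from $y_Iu$ to the constant vectors, which gives (a). In (b), adding nonnegative terms cannot lower the minimum. For the upper bound, take $b=\langle\bar y,u\rangle$, where $\bar y$ is the mean over $I$, or the center of the ball if $I$ is empty. Each added term is then at most $4R^2$. ∎

Return to the sets $I,J$ of Section 2, and apply (b), (a), (b), (a) along the chain
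$$(\tilde x,I)\to(\tilde x,I\cap J)\to(x,I\cap J)\to(x,J)\to(x^\parallel,J).$$
Since $\rho\le r$ and $\|N_{I\cap J}\|\le\|N_J\|$, we obtain
$$|q_{\tilde x,I}-q_{x^\parallel,J}|\le\|x^\perp_J\|+\|N_J\|+4r\sqrt{|I\triangle J|}. \tag{5}$$
On the right, the noise-dependent set $I$ enters only through a count.

### 3.2. Points that cross the boundary

**Lemma 3.2.** *If $\rho$ is admissible, $\sigma_0>0$ and $D\ge Ck^2L^2$, then for each $i\ge2$,*
$$\mathbb P(i\in I\triangle J)\le CA(\rho)\,p(\rho)\,\frac{\sigma\sqrt L}{\rho}.$$

*Proof.* Condition on $x_i$, and put $d=\|x_i-z\|$, $g=|d-\rho|$ and $W=N_i-N_1$. Since $r^2=\rho^2+\mathbb E\|W\|^2$,
$$\|\tilde x_i-\tilde z\|^2-r^2=(d^2-\rho^2)+2\langle x_i-z,W\rangle+\big(\|W\|^2-\mathbb E\|W\|^2\big).$$
If $i\in I\triangle J$, exactly one of the left side and $d^2-\rho^2$ is negative. So one of the last two terms has absolute value at least $g(d+\rho)/2$. The product $g(d+\rho)$ is at least each of
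$$gd,\qquad g\rho\ge g\sigma\sqrt{D/L},\qquad g^2 .$$
Insert these in the three exponents of (ii), in that order, with $K=C\sigma$. This gives
$$\mathbb P(i\in I\triangle J\mid x_i)\le4e^{-g^2/h^2},\qquad h=C\sigma\sqrt L .$$
By (2), $kh/\rho\le CkL/\sqrt D\le1$. Hence (1) yields
$$\mathbb E\,e^{-g^2/h^2}=\int_0^\infty\mathbb P(g\le hs)\,2se^{-s^2}ds\le2A(\rho)\,p(\rho)\frac h\rho\int_0^\infty s^2e^{s-s^2}ds .$$
The last integral is an absolute constant. ∎

### 3.3. One scale

For admissible $\rho$, put
$$m=(n-1)p(\rho),\qquad T=\frac{\lambda^2m}{k},\qquad a=\rho\sqrt T,\qquad s_j=\sqrt{|I|\,\lambda_j(\mathrm{cov}(\tilde x_I))}.$$
Condition (2) forces $n\ge2$, so $n-1\ge n/2$. It therefore gives
$$m\ge T\ge c_1L/2,\qquad\sigma_0^2\le L\rho^2,\qquad r^2\le CL\rho^2. \tag{6}$$

**Proposition 3.3.** *Let $c_1,c_2\ge C$, let $\rho$ be admissible, and suppose that $D\ge C(kL/\lambda)^2$ or $\sigma_0=0$. Then*
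$$s_1\le1.1a,\qquad s_k\ge0.9a,\qquad s_{k+1}\le0.1a, \tag{7}$$
*except with probability at most*
$$Cke^{-cT}+CA(\rho)\,\frac{kL^{3/2}}{\lambda^2}\,\frac\sigma\rho. \tag{8}$$

*Proof.* Let $\varepsilon=1/40$. We show that $q_{x^\parallel,J}(u)$ is within $\varepsilon a$ of $a\|\Pi u\|$, and that each term on the right of (5) is at most $\varepsilon a$.

**Sampling.** For $i\ge2$, set
$$y_i=\frac{\sqrt k}{\lambda\rho}\,\Pi(x_i-\mathbb EX_{z,\rho}),\qquad w_i=\mathbf 1_{\{i\in J\}}\,(y_i,1)\in\operatorname{ran}\Pi\oplus\mathbb R .$$
Given $i\in J$, the vector $y_i$ is centered and has identity covariance on $\operatorname{ran}\Pi$. Therefore $\sum_i\mathbb E\,w_i\otimes w_i=m\,\mathrm{Id}$. Also $\|w_i\|^2\le4k/\lambda^2+1\le5k/\lambda^2$. By (i), except with probability $2(k+1)e^{-cT}$, for all $u\in\mathbb R^D$ and $b\in\mathbb R$,
$$\Big|\sum_{i\in J}(\langle y_i,u\rangle-b)^2-m(\|\Pi u\|^2+b^2)\Big|\le\varepsilon m(\|\Pi u\|^2+b^2).$$
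Taking $u=0$ gives $|J|\le2m$. The points $x_i^\parallel$ are a common translate of the points $\lambda\rho\,y_i/\sqrt k$. So minimizing over $b$ gives $\big|q_{x^\parallel,J}(u)-a\|\Pi u\|\big|\le\varepsilon a$ for all unit $u$.

**Curvature.** Let $\beta=\kappa^2\rho^4/k$. The $\psi_2$ assumption and independence give
$$\mathbb E\exp\Big(\sum_{i\in J}\|x_i^\perp\|^2/\beta\Big)\le(1+p(\rho))^{n-1}\le e^m .$$
By Markov's inequality and (2), except with probability $e^{-m}$,
$$\|x_J^\perp\|^2\le\sum_{i\in J}\|x_i^\perp\|^2\le2m\beta\le\frac{2a^2}{c_2}\le\varepsilon^2a^2 .$$

**Noise.** The set $J$ is independent of the noise. Condition on it, with $|J|\le2m$, and apply (iii) with $t=\sqrt m$. By (6), except with probability $2e^{-m}$,
$$\|N_J\|\le C(\sigma_0+\sigma\sqrt m)\le Ca\Big(\sqrt{\frac LT}+\sqrt{\frac{kL}{\lambda^2D}}\Big)\le\varepsilon a .$$

**Boundary.** By (6), the last term of (5) is at most $\varepsilon a$ whenever $|I\triangle J|\le2c_0T/L$, for a suitable absolute constant $c_0>0$. The center contributes $1$, which is at most $c_0T/L$ for large $c_1$. If $\sigma_0=0$, no other index contributes. Otherwise, by Lemma 3.2 and Markov's inequality, the other indices contribute more than $c_0T/L$ with probability at most
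$$\frac{L}{c_0T}\cdot CA(\rho)\,m\,\frac{\sigma\sqrt L}{\rho}.$$
Since $m/T=k/\lambda^2$, this is the second term of (8).

Together with (5), the four estimates give
$$\big|q_{\tilde x,I}(u)-a\|\Pi u\|\big|\le a/10\qquad\text{for all unit }u .$$
Thus $q_{\tilde x,I}$ is at most $1.1a$ everywhere, at least $0.9a$ on $\operatorname{ran}\Pi$, and at most $0.1a$ on $\ker\Pi$. The min–max principle gives (7). ∎

### 3.4. All scales

*Proof of Theorem 2.1.* We may assume the hypothesis on $D$ in Proposition 3.3, since otherwise (3) is negative. By exhaustion, we may take $\mathcal R$ compact, with left endpoint $\rho_0$.

The function $a(\rho)$ is continuous and strictly increasing. Form a grid from the right endpoint of $\mathcal R$ and the points $\rho_j\in\mathcal R$ with $a(\rho_j)=1.1^ja(\rho_0)$, $j\ge0$. Suppose that (7) holds on the grid.

The set $I$ grows with $\rho$. So every $s_j$ is nondecreasing in $\rho$, by Lemma 3.1(b) and min–max. For any $\rho\in\mathcal R$, with $a$ evaluated at the last grid point not exceeding $\rho$, it follows that
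$$s_1\le1.21a,\qquad s_k\ge0.9a,\qquad s_{k+1}\le0.11a .$$
Consequently
$$|I|\Delta_k=s_k^2-s_{k+1}^2>0.79a^2,\qquad |I|\Delta_j\le(s_1^2-s_k^2)\vee s_{k+1}^2<0.66a^2\quad(j\ne k),$$
and $\Delta_k$ is the largest gap.

It remains to sum (8) over the grid. Put $\gamma=\lambda^2(n-1)v_{\min}\omega_k/k$ and $V=v_{\max}/v_{\min}$. Then
$$\gamma\rho_j^k\le T(\rho_j)\le V\gamma\rho_j^k,\qquad T(\rho_j)\rho_j^2\ge1.21^j\gamma\rho_0^{k+2}.$$
Eliminating first $\rho_j$ and then $T(\rho_j)$, and using $\gamma\rho_0^k\ge c_1L/2$, we get
$$T(\rho_j)\ge1.21^{j/3}c_1L/2,\qquad\rho_j\ge1.21^{j/(k+2)}\rho_0/V .$$
The right endpoint satisfies the same lower bounds as the last $\rho_j$. Hence the sum is at most
$$Cke^{-cc_1L}+CAV\,\frac{k^2L^{3/2}}{\lambda^2}\,\frac{\sigma}{\rho_0}.$$
Since $\sigma/\rho_0\le\sqrt{L/D}$ and $c_1$ is large, this proves (3).

Finally, (4) says exactly that both lower bounds in (2) are smaller than the upper bound. ∎

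## 4. CONCLUSION

The gap theorem of [8] follows from inequality (5), and each constraint in (2) comes from a comparison with the signal size $a=\rho\sqrt T$. Sampling requires $T\gtrsim L$, and curvature requires $\kappa\rho\lesssim\lambda$. For large $D$, noise requires $\sigma_0\lesssim\rho\sqrt T$, which explains the threshold $\sigma_0^2/\log k$. We have not optimized the term of order $D^{-1/2}$ in (3), and we make no claim about small $D$ in the presence of noise.
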